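# Acceleration Needs Logarithmically Many Bits: Optimal Rates under Biased Gradient Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider smooth convex minimization when every gradient passes through a possibly biased compressor with relative error $2^{-b}$. We prove that the optimal convergence rate of deterministic first-order methods is $T^{-2+\Theta(1/b)}$, uniformly in the number of queries $T$ and the precision $b$. Hence the accelerated rate $O(1/T^2)$ is attainable if and only if $b=\Omega(\log T)$, whereas constant precision suffices for unbiased compression. The main step is a lower bound that loses a constant factor on each of $\Theta(\log T/b)$ nested scales. It needs no linear-span assumption, allows exact function values, and holds even for greedy sparsification. A multiscale accelerated method matches it up to the constant in $\Theta(1/b)$.

## 1 Introduction

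Large-scale training rarely uses exact gradients, because they are quantized or sparsified before being communicated. A general framework for such problems is the monotone variational inequality: given a monotone operator $A$, find $x^*\in\mathbb R^d$ with

$$\langle A(x^*),x-x^*\rangle\ge0\quad\text{for all }x\in\mathbb R^d.\tag{VI}$$

Ramezani-Kebrya et al. (2023) study (VI) under unbiased quantization. Quantization error is *relative*, that is, proportional to the norm of the transmitted vector. They use this to keep the fast rate $O(1/T)$ for cocoercive operators under relative noise. They also point out that convex minimization, the case $A=\nabla f$, admits the faster rate $O(1/T^2)$ when the feedback is exact.

Unbiased relative noise preserves this accelerated rate up to a constant (Vaswani et al., 2019; Li et al., 2020). However, rounding to nearest and greedy sparsification are biased, and momentum accumulates bias. This raises three questions:

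1. How many bits of precision does acceleration need without unbiasedness?
2. What is the best rate at a fixed precision?
3. Is the loss caused only by contrived errors, or also by a natural compressor?

We answer these questions for deterministic methods.

### 1.1 Summary of contributions

- With relative error $2^{-b}$, every deterministic method has worst-case error $\Omega(LD^2T^{-2+c/b})$, even if it receives exact function values. Here $L$ is the smoothness constant and $D$ bounds the distance to a solution. This is our main result.
- The lower bound also holds for the compressor that drops the smallest entries of the gradient.
- We give a method with error $O(LD^2T^{-2+C/b})$. For strongly convex functions with condition number $\kappa$, the optimal complexity is $\kappa^{1/2+\Theta(1/b)}$.

### 1.2 Related work

Gradient descent tolerates any relative error $\alpha<1$ (Polyak, 1987). Accelerated methods in this model were analyzed by Gannot (2022), Kornilov et al. (2023) and Vasin et al. (2025). The last of these obtains $O(\sqrt\kappa+\alpha\kappa)$ queries per constant-factor improvement, which gives no acceleration at constant $\alpha$.

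The closest lower bound is due to Vasin and Gasnikov (2026). They apply potential theory to linear-span methods on quadratics with affine errors, and identify $\alpha\approx1/\ln\kappa$ as a scale at which the accelerated rate deteriorates. That scale corresponds to $\log\log\kappa$ bits. We show that general convex functions require $\Omega(\log\kappa)$ bits, which is exponentially more. For optimal rates for (VI) under *unbiased* relative noise, see Novoselov et al. (2026).

Our lower bound starts from the maximum of affine functions and the resisting oracle of Nemirovski and Yudin (1983). It uses smoothing as in Guzmán and Nemirovski (2015), and its accounting is guided by the exact noiseless bound of Drori (2017). The new element is a composition of hard instances that gains a constant factor from the error. Our method nests inexact accelerated proximal steps (Güler, 1992; Monteiro and Svaiter, 2013; Lin et al., 2015). Its final phase is a form of recursive regularization (Allen-Zhu, 2018).

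## 2 Problem setup

We solve (VI) with $A=\nabla f$, starting from the origin.

**Assumption 1 (Smoothness and existence).** The function $f:\mathbb R^d\to\mathbb R$ is convex, $\nabla f$ is $L$-Lipschitz, and $f$ has a minimizer $x^*$ with $\|x^*\|\le D$.

**Assumption 2 (Relative error).** Let $b\ge1$ and $\alpha=2^{-b}$. A query at $x$ returns a vector $G$ with
$$\|G-\nabla f(x)\|\le\alpha\|\nabla f(x)\|.$$

We call $b$ the *precision*. A *$b$-compressor* is a map $Q$ with $\|Q(v)-v\|\le\alpha\|v\|$ for all $v$, so that $G=Q(\nabla f(x))$ satisfies Assumption 2. One example rounds each entry to $b$ significant binary digits. Another is the *greedy sparsifier*. It zeroes entries in increasing order of magnitude, with ties broken by index, for as long as the error stays at most $\alpha\|v\|$.

A deterministic method chooses its queries and its output $\hat x$ as arbitrary functions of the previous answers. We measure the error by $f(\hat x)-f^*$, where $f^*=f(x^*)$.

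## 3 Multiscale accelerated method

### 3.1 Proximal solvers

The method is built from solvers. A $\lambda$-solver receives a reference pair $\xi=(y,H)$. It returns a pair $(x,G)$ for which $G$ is approximately a gradient at $x$ and the residual
$$\rho=\lambda(x-y)+G-H$$
is small. The precise requirement is Definition 2 in Appendix C.

The basic solver has $\lambda=32L$. It queries $y$, receives $G$, and returns $(y-(G-H)/\lambda,\ G)$.

Given a $\Lambda$-solver $\mathcal S$, a number $\tau\in(0,1/2]$ and a reference $(y,H)$, put $\lambda=\tau^2\Lambda$. One accelerated step updates $(x,G)$ as follows, with $\rho$ as above:

$$(x',G')=\mathcal S(x-\tau\rho/\lambda,\ G),\qquad (x^+,G^+)=\big(x',\ (1-\tau)G+\tau G'\big).\tag{Step}$$

### 3.2 Proposed algorithm

Algorithm 1 turns a $\Lambda$-solver into a $4^{-K}\Lambda$-solver. The positive integers $\ell$ and $K_1$ are absolute constants fixed in Appendix C, and $J=\lfloor(K-K_1)/2\rfloor$.

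> **Algorithm 1 (Cycle).** Input: a $\Lambda$-solver $\mathcal S$, an integer $K$, a reference $\xi$.
>
> 1. Set $(x_0,G_0)=\mathcal S(\xi)$.
> 2. For $i=1,\dots,K+J$, let $k_i=K-|K-i|$. Let $\xi_i=\xi$ if $i\le K$, and $\xi_i=(x_{i-1},G_{i-1})$ otherwise. Starting from $(x_{i-1},G_{i-1})$, apply (Step) $\ell2^{k_i}$ times with $\tau=2^{-k_i}$ and reference $\xi_i$. Call the result $(x_i,G_i)$.
> 3. Return $x_K$ and $\sum_i\omega_iG_i/\sum_i\omega_i$.

The weights are $\omega_i=\pi_i-q_{i+1}\pi_{i+1}$ for $0\le i<K+J$ and $\omega_{K+J}=\pi_{K+J}$, where
$$\pi_{K-j}=16^{-j},\qquad\pi_{K+j}=4^j\quad(j\ge0),\qquad q_i=(1-2^{-k_i})^{\ell2^{k_i}}.$$

The full method applies Algorithm 1 recursively to the basic solver with $K\approx b/6$. It then calls the resulting solver once, at $\xi=(0,0)$.

## 4 Theoretical guarantees

The letters $c$ and $C$ denote positive absolute constants. The proofs are in the appendix.

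**Theorem 1 (Lower bound).** Let $T\ge1$, $b\ge1$, $L,D>0$ and $d\ge CT^5$. Consider any deterministic method that makes $T$ queries and receives $f(x)$ and $Q(\nabla f(x))$ at each query $x$. There are a function $f$ satisfying Assumption 1 and a $b$-compressor $Q$ such that
$$f(\hat x)-f^*\ \ge\ c\,LD^2\,T^{-2+c/b}.$$
In sufficiently large dimension, depending on $T$ and $b$, one can take $Q$ to be the greedy sparsifier.

The classical hard function is a maximum of $N$ affine pieces with orthonormal slopes. Each slope has norm $1$, but their average has norm $N^{-1/2}$. When $N\gg\alpha^{-2}$, we can add a common component of size $N^{-1/2}$ to all slopes and let the compressor erase it. This makes the instance harder by a constant factor.

The common component would be exposed at any point where many pieces tie. We therefore cover those points with further pieces, whose removal costs more queries than it saves. The resulting function then plays the role of a single affine piece at the next scale. The gain is repeated $\Theta(\log T/b)$ times.

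**Theorem 2 (Upper bound).** Under Assumptions 1 and 2, for all $T\ge1$, $b\ge1$ and $d\ge1$, there is a deterministic method that makes at most $T$ queries, uses no function values, and guarantees
$$f(\hat x)-f^*\ \le\ C\,LD^2\,T^{-2+C/b}.$$

The two theorems determine the precision required for each level of acceleration.

| Target rate | Necessary and sufficient precision |
|---|---|
| $O(T^{-2})$ | $b=\Omega(\log T)$ |
| $T^{-2}(\log T)^{O(1)}$ | $b=\Omega(\log T/\log\log T)$ |
| $T^{-2+o(1)}$ | $b\to\infty$ |

**Corollary 1 (Strong convexity).** Consider $L$-smooth, $\mu$-strongly convex functions in high dimension, with $\kappa=L/\mu$. Under Assumption 2, the deterministic query complexity of achieving $f(\hat x)-f^*\le\frac14(f(0)-f^*)$ lies between $c\,\kappa^{1/2+c/b}$ and $C\,\kappa^{1/2+C/b}$.

In particular, at $\alpha=1/\log\kappa$ the overhead over $\sqrt\kappa$ is already $\exp(\Theta(\log\kappa/\log\log\kappa))$. A bounded overhead requires $\alpha\le\kappa^{-\Omega(1)}$.

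## 5 Conclusions

Biased compression at precision $b$ costs $\Theta(1/b)$ in the exponent of the accelerated rate. Thus the fact that unbiased quantization at constant precision preserves optimal rates has no analogue for deterministic methods with biased compression.

Our lower bound does not cover randomized methods, and whether they can do better is open. It also does not cover error feedback, which needs access to the uncompressed gradient. Finally, our constants are far from optimized, so the results are asymptotic. The exact exponent at a fixed $b$ remains unknown.

## A Appendix

**Notation.** Norms are Euclidean and $[N]=\{1,\dots,N\}$. Auxiliary symbols are local to each appendix. We use two standard facts about finite convex functions (Hiriart-Urruty and Lemaréchal, 2001, Section D.4).

- A subgradient of the maximum of a compact family of affine functions is a finite convex combination of slopes of *active* members, meaning those that attain the maximum.
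- Let $h$ be convex and nondecreasing in each argument. Every subgradient of $h(\phi_1(x_1),\dots,\phi_k(x_k))$ has the form $(p_ig_i)_i$, with $p\in\partial h$ and $g_i\in\partial\phi_i(x_i)$.

**Content of the appendix.** Appendix B proves Theorem 1, Appendix C proves Theorem 2, and Appendix D proves Corollary 1.

## B Proof of Theorem 1 (lower bound)

### B.1 Gadgets

All runs below have at most $T+1$ rounds.

**Definition 1 (Gadget).** A gadget is a deterministic procedure that owns finitely many coordinates, all initially *closed*. In round $t$ it displays a finite convex function $\phi_t$, with $\phi_1(0)\le0$. It then receives a *probe* $(x_t,g_t,w_t)$ such that
$$w_t\ge0,\qquad g_t\in\partial\phi_t(x_t),\qquad x_t+w_tg_t\text{ vanishes on the closed coordinates}.$$
The *value* of the probe is $z_t=\phi_t(x_t)$.

If $w_t=0$, the gadget does not change. If $w_t>0$, it is *touched*: it records the *cut* $\ell_t(x)=z_t+\langle g_t,x-x_t\rangle$, may open some coordinates, and increases its *age*, initially $0$, by some $\tau_t\ge0$.

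A probe is *admissible* if $w_t\le1$ or $z_t>3E$. An *$(n,E,V,\eta)$-gadget* satisfies the following for every run of admissible probes in which each round starts at age less than $n$.

- **(G1)** $z_t\ge-E$.
- **(G2)** $\tau_t\le\sqrt{w_t}+\eta$, and $\tau_t=0$ if $z_t>3E$.
- **(G3)** Every cut satisfies $\ell_t(0)\le0$ and $\ell_t(x_s)\le z_s$ for all rounds $s$.
- **(G4)** Some $v$ with $\|v\|^2\le V$, which may depend on the run, satisfies $\langle g_t,v\rangle\ge1$ for all cuts.
- **(G5)** For every cut, the part of $g_t$ on coordinates still closed after round $t$ has squared norm at most $\frac{\alpha^2}4(\|g_t\|^2-1/V)$.

We use three simple observations.

*Retirement.* When its age reaches $n$, a gadget *retires*: it opens all coordinates, stops ageing, and displays the maximum of its cuts. Later cuts are convex combinations of earlier ones, and (G4) gives $\|g_t\|^2\ge1/V$. So (G2)–(G5) remain true under arbitrary later probes.

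*Untouched gadgets.* If a gadget was not touched before round $t$, then $x_t=-w_tg_t$. Hence $z_t\le\phi_1(0)-w_t\|g_t\|^2\le0$.

*Scaling.* Replacing $\phi_t(x)$ by $\phi_t(\sqrt E\,x)/E$ turns an $(n,E,V,\eta)$-gadget into an $(n,1,EV,\eta)$-gadget.

**Lemma 1 (Base gadget).** For $n\ge1$ and $0<\eta<1$ there is an $(n,2(n+1),n+1,\eta)$-gadget.

*Proof.* The gadget owns $T+1$ coordinates and stores a list of affine functions, initially empty. Let
$$\psi(\zeta)=\max_{1\le\sigma\le\eta^{-1/2}}\Big\{\sigma\zeta-\frac1{2\sigma^2}\Big\}.$$
The maximizer is unique and equals $\psi'(\zeta)$. At age $A$, with $j$ the first closed coordinate, the gadget displays the maximum of $\psi(x_j)-2A$ and the stored functions.

Suppose a probe has $wg_j\ne0$. Then the $\psi$ term is active and $g_j=\theta\sigma$, where $\theta\in(0,1]$ and $\sigma=\psi'(x_j)$. Thus $x_j=-w\theta\sigma$ and $z<0$, so $w\le1$ by admissibility. Put $\tau=\sigma^{-2}$. The derivative of the maximand at $\sigma$ is $\sigma(\tau^2-w\theta)$. Therefore
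$$\tau=\max\{\sqrt{w\theta},\eta\},\qquad z=-\frac{w\theta}\tau-\frac\tau2-2A\ge-2(A+\tau).$$
The gadget opens $j$, ages by $\tau$, and stores the function $x\mapsto\sigma x_j-\tau/2-2A$.

In every other round the list, the age and the open coordinates stay the same. In such a round $x_j=0$, so $z\ge-\eta/2-2A$. The final age is at most $n+1$, which proves (G1) and (G2).

Every cut is a convex combination of stored functions. A stored function lies below the displayed function from its creation onward. At the origin and at all earlier probes it equals $-\tau/2-2A$, which is at most $0$ and at most every earlier value. This proves (G3).

For (G4), take $v_j=1/\sigma$ on each opened coordinate. Then $\|v\|^2$ equals the final age. Finally, (G5) holds because the closed part is zero. ∎

### B.2 Amplification

Let $\epsilon>0$ be a sufficiently small absolute constant, and set
$$\delta=\epsilon/10,\qquad a=\sqrt\epsilon,\qquad\nu=10^7a,\qquad P=1300.$$
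Let $m$ be the least power of two with $m\ge1/\epsilon$. Let $N$ be the least power of two with $N\ge2^{21}m/(\epsilon\alpha^2)$.

**Proposition 1 (Amplification).** Suppose there is an $(n,1,V,\eta)$-gadget with $n,V\ge1$ and $(P+1)\eta\le1/2$. Then there is an $(n',E',V',(P+1)\eta)$-gadget with
$$n'=\frac{Nn}{1+\delta},\qquad E'=(1+4\delta)N,\qquad V'=(1-1.8\epsilon)NV.$$
In particular, $E'V'/n'^2\le e^{-\epsilon}\,V/n^2$.

We first describe how we measure the spread of a probability vector $\pi$ on $[N]$. Identify $\pi$ with its tail vector $W\in\mathbb R^{N-1}$, where $W_k=\sum_{s>k}\pi_s$. Let $\mathcal W$ be the compact convex set of all tail vectors. For $s\in[N]$, let $\rho_s(W)$ be the distance from $W$ to
$$\{U\in\mathbb R^{N-1}:\ U_k\ge\tfrac34\text{ for }k<s,\quad U_k\le\tfrac14\text{ for }k\ge s\},$$
and let $\rho=\min_s\rho_s$. These functions are $1$-Lipschitz, and $\rho^2\le N$ on $\mathcal W$.

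**Lemma 2.** Let $W\in\mathcal W$.

1. $\rho_s(W)+\rho_{s'}(W)\ge\frac12\sqrt{|s-s'|}$.
2. If $\pi_s\ge3/4$, then $\rho_s(W)=0$.
3. If $\rho_s(W)^2\le k$ for an integer $k\ge1$, then $\pi$ has mass at least $1/4$ on $\{s':|s'-s|<64k\}$.

*Proof.* The sets defining $\rho_s$ and $\rho_{s'}$ are separated by $1/2$ in each of $|s-s'|$ coordinates, which gives (1). Part (2) is immediate.

For (3), extend $W$ by $1$ on the left and by $0$ on the right. If $W_{s-64k}<5/8$, then by monotonicity $64k$ coordinates violate their constraints by more than $1/8$. This contradicts $\rho_s^2\le k$. Similarly, $W_{s+64k-1}\le3/8$. Subtracting gives the claim. ∎

The *dyadic intervals* are the sets $I=\{j2^k+1,\dots,(j+1)2^k\}\subseteq[N]$ with $|I|\ge m$. There are fewer than $2N/m$ of them. Define the compact classes
$$\mathcal Q_\emptyset=\{U\in\mathcal W:\rho(U)^2\le m\},\qquad\mathcal Q_I=\Big\{U\in\mathcal W:\rho(U)^2\ge|I|,\ \min_{s\in I}\rho_s(U)^2\le2|I|\Big\}.$$
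They cover $\mathcal W$. Indeed, if $\rho(U)^2>m$, choose $I$ to contain an index minimizing $\rho_s(U)$ and to satisfy $|I|\le\rho(U)^2<2|I|$.

*Proof of Proposition 1.*

**Construction.** We use copies of the given gadget on disjoint coordinates. They form a *main chain* of $N$ copies with values $z_1,\dots,z_N$. In addition, each dyadic interval $I$ has a *helper chain* of $k_I=\lfloor\delta|I|/(32a)\rfloor$ copies with values $z_{I,1},\dots,z_{I,k_I}$. Since $\epsilon$ is small,
$$3a\le\delta m/16,\qquad k_I\ge\delta|I|/(64a).\tag{B.1}$$
There is one extra coordinate $u$, which stays closed until the new gadget retires. Put $z_0=\beta u$, where $\beta^2=1/(NV)$.

Each class has *tags*. The only tag of $\mathcal Q_\emptyset$ is $z_0$. The tags of $\mathcal Q_I$ are $a(z_{I,j}-2(j-1))$ for $1\le j\le k_I$, together with the constant $-2ak_I$. Define
$$\Psi_z(W)=\sum_{s=1}^N\pi_sz_s-(1+3\delta)\sum_kW_k-\delta\|W\|^2.$$
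Let $h(z)$ be the maximum of the following affine functions of $z$, which we call *pieces*:

- *regular pieces* $\Psi_z(W)-\delta\|W-U\|^2+\text{tag}$, where $W\in\mathcal W$, $U$ lies in a class, and the tag belongs to that class;
- *caps* $(z_i-4)/a-E'$, one for each copy $i$;
- the *floor* $-E'$.

The function $h$ is convex and nondecreasing, and $h(0)\le0$. The new gadget displays $h$ composed with $\beta u$ and with the functions displayed by the copies.

Given a probe $(x,g,w)$, write $g=((p_ig_i)_i,\ \beta\omega_0)$. Here $(p,\omega_0)$ is a convex combination of slopes of active pieces. Thus $\omega_0$ is the total weight of the pieces with tag $z_0$. Since $u$ is closed, $z_0=-w\beta^2\omega_0\le0$.

We pass the probe $(x_i,g_i,wp_i)$ to copy $i$ and open whatever the copies open. The new gadget ages by
$$\tau=\frac1{1+\delta}\Big(\sum_{i\text{ main}}\tau_i+\nu\sum_{i\text{ helper}}\tau_i\Big).$$
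While its age is below $n'$, the main chain therefore contains an unretired copy.

**Step 1: the copies receive admissible probes.** We always have $h\ge-E'$, which proves (G1). It also shows that the cap of copy $i$ can be active only if $z_i\ge4$. If that cap is inactive, then $p_i\le1$. This settles the case $w\le1$.

The caps give $\max_iz_i\le4+a(h+E')$. If a regular piece is active, then
$$h\le(1+a)\big(4+a(h+E')\big),$$
which implies $h\le3E'$. So if $h>3E'$, only caps are active. Every copy with $p_i>0$ then has value above $3$, all probes are admissible, and no copy ages. This settles the case $w>1$ and proves the second part of (G2).

**Step 2: each chain is used in order.** Call the first unretired copy of a chain its *front*. We show by induction on rounds that no copy beyond a front is touched. By (G1) and the induction hypothesis, a front has value at least $-1$, and later copies have value at most $0$. In particular, the caps of later copies are inactive.

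In a helper chain that has a front, the tag of the front strictly exceeds all later tags and the constant tag. So no piece with one of those tags is active.

Let $t$ be the front of the main chain, and consider a regular piece with $W_t>0$. Move all mass of $\pi$ beyond $t$ to $t$, keeping $U$ and the tag. This sets $W_k=0$ for $k\ge t$, and it increases the piece by at least
$$-W_t+(1+3\delta)\sum_{k\ge t}W_k-2\delta\sum_{k\ge t}W_k>0.$$
So that piece is inactive, which completes the induction.

The floor is never active. For $w>1$ this follows from Step 1. For $w\le1$, take the piece with $\pi_t=1$, $U=W$ and tag $z_0$. Its value is at least $-1-(1+4\delta)(N-1)-1/N>-E'$.

**Step 3: active pieces are localized.** Assume $w\le1$. Let $W^*$ maximize $\Psi_z$ over $\mathcal W$, choose $s_*$ with $\rho_{s_*}(W^*)=\rho(W^*)$, and put
$$r=\max\{\rho(W^*),\sqrt m\}.$$
A class containing $W^*$ has a tag that is at least $-\delta r^2/16$. This is because $2ak_I\le\delta|I|/16$ and $z_0\ge-1/N$. Hence $h\ge\Psi_z(W^*)-\delta r^2/16$. Strong concavity also gives $\Psi_z(W)\le\Psi_z(W^*)-\delta\|W-W^*\|^2$.

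Call an active regular piece *low* if its tag is at most $3a$. By (B.1), every low piece satisfies
$$\|W-W^*\|^2+\|W-U\|^2\le r^2/8.\tag{B.2}$$
Both distances are thus less than $r/2$, and $\|U-W^*\|\le r/2$.

Consider a low piece of class $\mathcal Q_I$. Since $\rho(U)\ge\sqrt m$, the last bound gives $r/2\le\rho(U)\le3r/2$. Consequently,
$$r^2/8\le|I|\le9r^2/4.$$
Choose $s\in I$ with $\rho_s(U)^2\le2|I|$. We draw three conclusions.

- **(a)** At most $P$ intervals have a low piece. Indeed, $\rho_{s_*}(U)\le3r/2\le3\sqrt{2|I|}$, so Lemma 2(1) gives $|s-s_*|\le128|I|$. This leaves at most five lengths and $257$ intervals of each length.
- **(b)** All entries of $\pi$ are below $3/4$. This follows from Lemma 2(2), because $\rho(W)\ge\rho(U)-\|W-U\|>0$.
- **(c)** The vector $\pi$ has mass at least $1/4$ on $\hat I$, the set of indices within $512|I|$ of $I$. This follows from Lemma 2(3), because $\rho_s(W)\le\sqrt{2|I|}+r/2\le\sqrt{8|I|}$.

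Every active piece with tag $z_0$ is also low. For such a piece, $\rho(W^*)\le\sqrt m+r/2$. Hence $r\le2\sqrt m$ and $\rho_{s_*}(W)^2\le9m$. By Lemma 2(3), all these pieces put mass at least $1/4$ on one common set of fewer than $1152m$ indices. Cauchy–Schwarz gives
$$\omega_0^2\le2^{15}m\,\|p\|^2.\tag{B.3}$$
This also holds for $w>1$, since then $\omega_0=0$.

**Step 4: ageing.** By Step 1 we may assume $w\le1$. Only fronts can age. A copy that ages has value at most $3$, so its cap is inactive. If it is a helper, every active piece with its tag is low.

Let $\omega$ be the total weight of pieces whose tag belongs to a helper that ages. By (a), there are at most $P$ such helpers, and their coefficients $p_i$ sum to $a\omega$. By (b), if the main front ages, its coefficient is at most $1-\omega/4$. Therefore
$$(1+\delta)\tau\le\sqrt w\Big(1-\frac\omega8+\nu\sqrt{Pa\omega}\Big)+(P+1)\eta\le\sqrt w\,(1+2\nu^2Pa)+(P+1)\eta.$$
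Since $2\nu^2Pa=O(\epsilon^{3/2})\le\delta$, this proves (G2).

**Step 5: consistency.** Let $z$ be the vector of values in a round with $w>0$, and let $\ell_i$ be the cuts recorded by the copies with $p_i>0$. The new cut is
$$x\mapsto h(z)+\sum_ip_i\big(\ell_i(x_i)-z_i\big)+\omega_0(\beta u-z_0).$$
Evaluate it at the probe of any round, with value vector $z'$. By (G3) for the copies and the subgradient inequality, the result is at most $h(z')$. At the origin it is likewise at most $h(0)\le0$. This proves (G3).

**Step 6: a short descent direction.** At the end of a run, let $M$ and $H$ be the numbers of retired main and helper copies. Each has age at least $n$, and $(1+\delta)\tau\le2$ in the last round. Hence
$$M+\nu H\le N+2.$$
Call $I$ *exhausted* if its whole helper chain has retired. Assign coefficients as follows:

- $\gamma_s=1+3\epsilon$ for a main copy $s$ that lies in $\hat I$ for some exhausted $I$;
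- $\gamma_s=1-\epsilon$ for every other main copy;
- $\gamma_i=a$ for every helper.

Apply the linear form $\sum_i\gamma_ip_i+\epsilon\omega_0$ to the slope of any piece that was active during the run. The result is at least $1$:

- for a cap, it is $\gamma_i/a\ge1$;
- for tag $z_0$, it is at least $(1-\epsilon)+\epsilon$;
- for a helper tag, it is at least $(1-\epsilon)+a^2$;
- for a constant tag, $I$ is exhausted by Step 2 and the piece is low, so (c) gives at least $(1-\epsilon)+4\epsilon/4$.

Thus every cut satisfies
$$\sum_i\gamma_ip_i+\epsilon\omega_0\ge1.\tag{B.4}$$
Let $v_i$ be the vector from (G4) for a touched copy, and let $v_i=0$ otherwise. Then $v=((\gamma_iv_i)_i,\ \epsilon/\beta)$ satisfies $\langle g,v\rangle\ge1$ for all cuts. Moreover, $\|v\|^2\le SV$, where
$$S=\epsilon^2N+\sum_{i\text{ touched}}\gamma_i^2.$$

At most $M+1$ main copies and $H+2N/m$ helpers were touched. By (B.1), the exhausted intervals have total length at most $64aH/\delta$. Also $|\hat I|\le1025|I|$ and $(1+3\epsilon)^2-(1-\epsilon)^2\le9\epsilon$. Therefore
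$$\begin{aligned}S&\le\epsilon^2N+(1-\epsilon)^2(M+1)+9\epsilon\cdot1025\cdot\frac{64aH}\delta+\epsilon\Big(H+\frac{2N}m\Big)\\&\le(1-\epsilon)^2(M+\nu H+1)+3\epsilon^2N\ \le\ (1-1.9\epsilon)N.\end{aligned}$$
This proves (G4).

**Step 7: the closed part is small.** Put $B=(\|p\|^2+\omega_0^2/N)/V$. By (G5) for the copies, the closed part of $g$ has squared norm at most
$$\frac{\alpha^2}4\big(\|g\|^2-B\big)+\beta^2\omega_0^2.$$
By (B.3) and the choice of $N$, we have $\beta^2\omega_0^2\le2^{15}mB/N\le\frac{\alpha^2}4\cdot\frac\epsilon{10}B$. Cauchy–Schwarz in (B.4) gives $SVB\ge1$. Hence
$$\frac1{V'}\le\frac{1-1.9\epsilon}{1-1.8\epsilon}\,B\le\Big(1-\frac\epsilon{10}\Big)B.$$
These three bounds together prove (G5). ∎

### B.3 From gadgets to a hard function

Let $N'=N/(1+\delta)$ and $J=\lfloor\log_{N'}(2T+2)\rfloor$. Start from Lemma 1 with $n=(2T+2)/N'^J$ and $\eta=(P+1)^{-J}/2$. Apply Proposition 1 a total of $J$ times, always rescaling to $E=1$. Since $\log N\le Cb$, we obtain a $(2T+2,1,V,1/2)$-gadget with
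$$1\le V\le8(2T+2)^2e^{-\epsilon J}\le CT^{2-c/b}.\tag{B.5}$$
Each amplification multiplies the number of coordinates by at most $N^2$, and $N^J\le(2T+2)^2$. So there are $O(T^5)$ coordinates. By (G2), the gadget does not retire within $T+1$ probes of weight $1$.

**The interaction.** Fix $\mu\in[0,1/(4V)]$, and treat the output of the method as query $y_{T+1}$. When coordinate $i$ opens, assign to it a unit vector $u_i\in\mathbb R^d$ orthogonal to all queries so far and to all previously assigned vectors.

Given $y_t$, let $\hat y_t$ have entries $\langle u_i,y_t\rangle$ on open coordinates and $0$ on closed ones. Send the probe
$$x_t=\operatorname{prox}_{\phi_t}(\hat y_t),\qquad g_t=\hat y_t-x_t,\qquad w_t=1.$$
After the gadget has opened its coordinates, answer with the number and the vector
$$z_t+\tfrac12\|g_t\|^2+\tfrac\mu2\|y_t\|^2,\qquad\sum_{i\text{ open}}g_{t,i}u_i+\mu y_t.$$
If a query is repeated, repeat the earlier answer. At the end, assign vectors to the remaining coordinates in the same way. The matrix $O$ with columns $u_i$ then satisfies $O^\top y_t=\hat y_t$ for every $t$.

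**The function.** Let $\varphi=\max\{\ell_1,\dots,\ell_{T+1},-4\}$ and
$$f(y)=\min_x\Big\{\varphi(x)+\tfrac12\|x-O^\top y\|^2\Big\}+\tfrac\mu2\|y\|^2.$$
This function is $(1+\mu)$-smooth and $\mu$-strongly convex. By (G1) and (G3), $\varphi(x_t)=z_t$ and $g_t\in\partial\varphi(x_t)$. So the reported function values are exact, and $\nabla f(y_t)=Og_t+\mu y_t$.

We have $\langle g_t,\hat y_t\rangle\ge\langle g_t,x_t\rangle=z_t-\ell_t(0)\ge-1$ and $\|g_t\|^2\ge1/V$. Therefore
$$\|\nabla f(y_t)\|^2\ge\|g_t\|^2-2\mu\ge\tfrac12\|g_t\|^2.$$
By (G5), each answer has relative error at most $\alpha$.

By (G3) and (G4), $\varphi(-4v)=-4$. Thus
$$f(0)\le0,\qquad f^*\le-4+8\mu V\le-2,\qquad f(\hat x)\ge-1.\tag{B.6}$$

Now take $\mu=1/(4V)$. Then $\nabla f$ is injective, so the answers define a $b$-compressor on the queried gradients. Extend it by the identity elsewhere. Since $\varphi\ge-4$, (B.6) gives $\|x^*\|^2\le4/\mu=16V$. With $L=2$ and $D^2=16V$, the error is at least $1=LD^2/(32V)$. Rescaling and (B.5) prove the first claim of Theorem 1.

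**The greedy sparsifier.** Take $\mu=0$. Then $-4Ov$ is a minimizer, so the same $L$, $D$ and error bound apply. Fix an integer $R\ge\max\{2T+2,\,6/\alpha^2\}$ and disjoint blocks of ambient coordinates of sizes $R,R^2,\dots$.

Choose the $k$th assigned vector inside block $k$, with all squared entries at most $2R^{-k}$. To find one, intersect the cube $[-1,1]^{R^k}$ with the orthogonal complement of the queries so far and normalize a vertex. Such a vertex has at least $R^k-T-1$ entries equal to $\pm1$.

Suppose $k$ coordinates are open after round $t$, and put $\vartheta=2\|g_t\|^2R^{-k-1}$. Every entry of $Og_t$ in a later block has square at most $\vartheta$. By (G5), all entries with square at most $\vartheta$ have total squared norm at most
$$\tfrac{\alpha^2}4\|g_t\|^2+2R^k\vartheta\le\alpha^2\|g_t\|^2.$$
The sparsifier therefore zeroes all of them. Its output depends only on the open part of $Og_t$ and the norm of the closed part. Both are known in round $t$, so we can return that output as the answer. ∎

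## C Proof of Theorem 2 (upper bound)

Every vector $G$ produced by a solver is a convex combination of oracle answers. Let $F$ be the same combination of the true gradients, and call $r=(x,G,F)$ a *record*. Let $f^\star$ be the convex conjugate of $f$. For a reference $\xi=(y,H)$, define
$$e=F-G,\qquad\mathcal N(r)=\frac{\|e\|^2}\alpha-\alpha\|F\|^2,\qquad\Gamma(x,F)=f(x)+f^\star(F)-\langle F,x\rangle\ge0,$$
$$\Phi_\lambda(r\mid\xi)=\lambda\Gamma(x,F)+\tfrac12\|\lambda(x-y)+G-H\|^2.$$

**Definition 2 (Solver).** A $\lambda$-solver maps every reference $\xi=(y,H)$ to a record with
$$\mathcal N(r)+\Phi_\lambda(r\mid\xi)\le\tfrac1{64}\|G-H\|^2.$$

The basic solver qualifies. It has $\mathcal N\le0$, zero residual, and $\lambda\Gamma\le\frac L{2\lambda}\|G-H\|^2$.

We need three elementary relations. First, for a convex combination $(G,F)=\sum_i\bar\omega_i(G_i,F_i)$,
$$\mathcal N=\sum_i\bar\omega_i\mathcal N_i-\alpha^{-1}\operatorname{Var}_{\bar\omega}(e_i)+\alpha\operatorname{Var}_{\bar\omega}(F_i).\tag{C.1}$$
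Second, for two records with gaps $\Gamma$ and $\Gamma'$,
$$\Gamma(x',F)+\Gamma(x,F')=\Gamma+\Gamma'+\langle F'-F,x'-x\rangle.\tag{C.2}$$
In particular, $\langle F'-F,x'-x\rangle\ge-\Gamma-\Gamma'$. Expanding $\|\lambda(x'-x)+F'-F\|^2$ and substituting $F=G+e$ gives the third:
$$\lambda^2\|x'-x\|^2+\|G'-G\|^2\le4\|\lambda(x'-x)+G'-G\|^2+4\lambda(\Gamma+\Gamma')+6\|e'-e\|^2.\tag{C.3}$$

**Proposition 2 (Template inequality).** Let $\alpha\le1/32$ and $\alpha\le\tau\le1/2$. Write $\Phi=\Phi_\lambda(\cdot\mid\xi)$ with $\lambda=\tau^2\Lambda$. Then (Step) satisfies
$$\mathcal N^++\frac{\Phi^+}{2\tau}\le(1-\tau)\Big(\mathcal N+\frac\Phi{2\tau}\Big).$$

*Proof.* Let $\mathcal N'$, $\Gamma'$, $\Phi'$ and the residual $s$ refer to the inner call. Put $p=G'-G$, $n=e'-e$ and $u=\rho+\tau p$. Then
$$\lambda(x'-x)=-\tau u+\tau^2s,\qquad\rho^+=(1-\tau)u+\tau^2s.$$
Convexity of $f^\star$ and (C.2) give $\Gamma^+\le(1-\tau)\Gamma+\Gamma'+(1-\tau)\langle p+n,x'-x\rangle$. Substituting, we obtain
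$$\begin{aligned}\Phi^+-(1-\tau)\Phi\le{}&\lambda\Gamma'+\tfrac{\tau^3}2\|s\|^2\\&+\tau(1-\tau)\Big[-\tfrac12\|u-\tau s\|^2-\langle n,u-\tau s\rangle-\tfrac\tau2\|p\|^2+\tau\langle p,s\rangle\Big]\\\le{}&2\tau^2\Phi'+\tau(1-\tau)\Big[\tfrac12\|n\|^2-\tfrac\tau4\|p\|^2\Big].\end{aligned}$$
By (C.1),
$$\mathcal N^+\le(1-\tau)\mathcal N+\tau\mathcal N'+\tau(1-\tau)\big[(2\alpha-\alpha^{-1})\|n\|^2+2\alpha\|p\|^2\big].$$
Divide the first inequality by $2\tau$, add the second, and use $\mathcal N'+\Phi'\le(1-\tau)\|p\|^2/32$. Apart from the factor $\tau(1-\tau)$, the coefficient of $\|n\|^2$ is $\frac1{4\tau}+2\alpha-\frac1\alpha$, and that of $\|p\|^2$ is $\frac1{32}+2\alpha-\frac18$. Both are negative. ∎

**Proposition 3 (Cycle).** There are absolute constants $\ell$, $K_1$ and $K_0>K_1$ with the following property. If $K_0\le K\le b/6$, then Algorithm 1 is a $4^{-K}\Lambda$-solver that calls $\mathcal S$ at most $3\ell2^K$ times.

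*Proof.* The number of calls is a geometric sum. Let $\lambda=4^{-K}\Lambda$, $\lambda_i=4^{|K-i|}\lambda$ and $\Phi_i=\Phi_{\lambda_i}(r_i\mid\xi_i)$, where $\xi_0=\xi$ and $k_0=0$. Write $\rho_i$ for the corresponding residual. Put $q=e^{-\ell}\le1/32$, so that $q_i\le q$. Define
$$\Sigma=\sum_{j=0}^K32^{-j}\Phi_{K-j}+\sum_{j=1}^J2^j\Phi_{K+j},\qquad\Delta=K^2\max_{i,i'}\|e_i-e_{i'}\|^2,\qquad B=\|G_K-H\|^2,$$
and let $Z=\Sigma+\Delta+B$. In this proof, $C$ does not depend on $\ell$ or $K_1$.

**Distances to record $K$.** For $i=K-j$,
$$\lambda_i(x_i-x_K)+G_i-G_K=\rho_i-4^j\rho_K+(4^j-1)(G_K-H).$$
Hence (C.3) gives
$$\lambda_i^2\|x_i-x_K\|^2+\|G_i-G_K\|^2\le16\Phi_i+C16^jZ\le C32^jZ.\tag{C.4}$$
For $i=K+j$ with $j\ge1$, apply (C.3) to $r_{i-1}$ and $r_i$ with parameter $\lambda_i$. The right side is at most $C(2^{-j}\Sigma+\Delta/K^2)$. Summing square roots yields
$$\lambda^2\|x_i-x_K\|^2+\|G_i-G_K\|^2\le C(\Sigma+\Delta)\qquad(i\ge K).\tag{C.5}$$

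**Summing the stages.** Definition 2 and the first bound in (C.4) give $\mathcal N_0+\frac12\Phi_0\le C16^KZ$. For $i\ge1$, Proposition 2 gives
$$\mathcal N_i+2^{k_i-1}\Phi_i\le q_i\big(\mathcal N_{i-1}+2^{k_i-1}\Phi_i^0\big),\qquad\Phi_i^0=\Phi_{\lambda_i}(r_{i-1}\mid\xi_i).$$
For $i>K$ we have $\Phi_i^0\le4\Phi_{i-1}$. For $i\le K$, (C.4) gives
$$\Phi_i^0\le\Phi_{i-1}+\|G_{i-1}-H\|^2\le C(\Phi_{i-1}+16^{K-i}Z).$$
Multiply the $i$th stage inequality by $\pi_i$ and sum over $i\ge0$. The result is
$$\sum_i\omega_i\mathcal N_i+2^{K-1}\Sigma\le C(1+q2^K)Z.$$
We have $\omega_i\in[\pi_i/2,\pi_i]$ and $\Omega:=\sum_i\omega_i\in[4^J,2\cdot4^J]$. Put $\bar\omega_i=\omega_i/\Omega$ and $\gamma=2^{K-1}/\Omega\in[2^{K_1-2},2^{K_1}]$. Then
$$\sum_i\bar\omega_i\mathcal N_i\le-\gamma\Sigma+C\gamma(q+2^{-K})Z.\tag{C.6}$$

**The output.** Let $r=(x_K,G,F)$ be the returned record. Its residual is $\rho_K+G-G_K$. By convexity and (C.2),
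$$\Gamma(x_K,F)\le\sum_i\bar\omega_i\big(\Gamma_K+\Gamma_i+\|F_i-F_K\|\,\|x_i-x_K\|\big).$$
For $i=K-j$, (C.4) bounds the bracket by $C8^jZ/\lambda$, while $\bar\omega_i\le16^{-j}4^{-J}$. For $i\ge K$, (C.5) bounds it by $C(\Sigma+\Delta)/\lambda$. Estimating $\|G-G_K\|\le\sum_i\bar\omega_i\|G_i-G_K\|$ in the same way, we get
$$\Phi_\lambda(r\mid\xi)+\|G-G_K\|^2\le C_1(\Sigma+\Delta+4^{-J}B),\tag{C.7}$$
where $C_1$ does not depend on $\ell$ or $K_1$.

Every $\bar\omega_i$ is at least $2^{-5K-2}$, so $\operatorname{Var}_{\bar\omega}(e_i)\ge2^{-5K-3}\Delta/K^2$. By (C.4) and (C.5), $\operatorname{Var}_{\bar\omega}(F_i)\le C32^KZ$.

Fix $K_1$ so that $\gamma\ge C_1+1$. Since $\alpha\le2^{-6K}$, relations (C.1), (C.6) and (C.7) give
$$\mathcal N(r)+\Phi_\lambda(r\mid\xi)+\|G-G_K\|^2\le-\Sigma+\Big(C_1-\frac{2^K}{8K^2}\Big)\Delta+C\gamma\big(q+2^{-K}+4^{-J}\big)Z.$$
Now choose $\ell$ and $K_0$ so large that the last coefficient is at most $1/128$ and $2^K/(8K^2)\ge C_1+1$. The right side is then at most
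$$\frac B{128}\le\frac{\|G-H\|^2+\|G-G_K\|^2}{64},$$
which verifies Definition 2. ∎

*Proof of Theorem 2.* If $b<6K_0$, the output $0$ satisfies the theorem once $C\ge12K_0$.

Otherwise, let $K=\lfloor b/6\rfloor$ and $A=\lceil\log_2(3\ell)\rceil$. Write $\lfloor\log_2T\rfloor=j(K+A)+t$ with $0\le t<K+A$. Starting from the basic solver, apply Proposition 3 a total of $j$ times with parameter $K$. If $t-A\ge K_0$, apply it once more with parameter $t-A$. The resulting $\lambda$-solver makes at most $T$ queries, and
$$\lambda\le CL\,4^{jA}T^{-2}\le CL\,T^{-2+C/b}.$$

Call this solver at $\xi=(0,0)$. Since $\alpha\le2^{-7}$, Definition 2 implies $\|e\|^2/(2\alpha)+\Phi_\lambda\le\|G\|^2/32$. Thus
$$\|e\|\le\|G\|/8,\qquad\|\lambda x+G\|\le\|G\|/4,\qquad\lambda\Gamma\le\|G\|^2/32.$$
It follows that
$$f(x)-f^*\le\Gamma+\langle F,x-x^*\rangle\le-\frac{\|G\|^2}{2\lambda}+\frac98\|G\|D\le\lambda D^2.\qquad∎$$

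## D Proof of Corollary 1 (strong convexity)

For the lower bound, let $V$ be as in (B.5) and suppose $\kappa\ge1+4V$. Use the instance of Appendix B.3 with $\mu=1/(\kappa-1)$. By (B.6),
$$f(\hat x)-f^*\ge-1-f^*\ge-\tfrac12f^*\ge\tfrac12\big(f(0)-f^*\big),$$
and the left side is positive. So a successful method must have $\kappa\le CT^{2-c/b}$, which gives $T\ge c\kappa^{1/2+c/b}$.

For the upper bound, the method of Theorem 2 does not use $D$. We may therefore take $D^2=2(f(0)-f^*)/\mu$, which proves the claim when $b$ exceeds an absolute constant. For smaller $b$, we have $\alpha\le1/2$, so a gradient step of size $1/(3L)$ decreases $f$ by at least $\|\nabla f\|^2/(24L)$. Hence $O(\kappa)$ queries suffice, which is within the claimed bound. ∎
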